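# Stone's theorem under quasi-associated dependence: exact conditions for fixed and *k*NN bandwidths in functional index regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local smoothers for quasi-associated data are usually studied under smoothness assumptions, joint small-ball bounds and fast covariance decay. We remove these assumptions and determine when the estimators are consistent. Suppose that a functional covariate enters through $d$ indices, let $\lambda_r$ be the dependence coefficient, and put $\kappa_n=1+\sum_{r\le n}\lambda_r^{d/(d+2)}$. The local linear estimator is consistent for every design density and every integrable response if and only if $h_n\to0$ and $nh_n^d/\kappa_n\to\infty$. For its $k$-nearest neighbor ($k$NN) version, the condition is $k_n/n\to0$ and $k_n/\kappa_n\to\infty$. The minimax rate of independent sampling is attainable if and only if $\sum_r\lambda_r^{d/(d+2)}<\infty$. The necessity statements assume a mild regularity of $(\lambda_r)$. For arbitrary designs the two kinds of bandwidth behave differently. The fixed-bandwidth kernel estimator stays consistent under the same condition, whereas no sequence $k_n$ makes the $k$NN estimator universally consistent, even under exponential decay.

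**Keywords:** functional data; local linear estimation; quasi-association; universal consistency; almost complete convergence; $k$NN method

**Mathematics Subject Classification:** 62G08, 62G20, 62M10, 62R10

## 1. Introduction

For independent observations, the consistency of local averaging is well understood. Stone [1] proved that the $k$NN estimator is consistent for every distribution when $k\to\infty$ and $k/n\to0$. Devroye and Wagner [2] proved the same for the kernel estimator when $h\to0$ and $nh^d\to\infty$. For bounded responses the latter convergence is even complete [3]. No smoothness or regularity of the design is required; see [4].

Under dependence, distribution-free results exist for mixing sequences [5], and they fail for general ergodic sequences [6, 7]. The nearest neighbor rule can also fail for nonstationary processes on which other rules succeed [8]. Quasi-association [9] and the related conditions of [10] control only covariances of Lipschitz functions. They cover associated and Gaussian sequences that need not be mixing. Kernel and local polynomial methods have been studied under such conditions in [11, 12], and for functional covariates in [13, 14].

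Bouabsa and Aljeddani [15] recently considered the local linear estimator in a functional single-index model. They state almost complete rates at a fixed point under exponential covariance decay, second-order smoothness and a joint small-ball bound. Their neighborhoods must contain many more than $n^\gamma\log n$ observations for some $\gamma>0$. They pass from fixed to $k$NN bandwidths by bracketing, as in [16], and they ask what happens under slower decay. Related recent work under strong mixing is in [17, 18]. The results in [11–18] give sufficient conditions for regular models. To our knowledge, no analogue of Stone's theorem is known under quasi-association.

In this paper we prove such a theorem, with necessary and sufficient conditions.

1. For designs with a density, the number of observations in the neighborhood must be of larger order than $\kappa_n=1+\sum_{r\le n}\lambda_r^{d/(d+2)}$ and of smaller order than $n$. Nothing else is needed, for either kind of bandwidth (Theorems 3.1 and 4.1).
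2. Under exponential decay and for bounded responses, Stone's original conditions give almost complete convergence. Neither a power of $n$ nor a logarithm is lost.
3. For arbitrary designs, the fixed-bandwidth kernel estimator and a ridged local linear estimator remain consistent. The $k$NN estimators and the unmodified local linear estimator do not, whatever the smoothing sequence (Theorem 4.2).
4. If $\sum_r\lambda_r^{d/(d+2)}$ diverges, no estimator of any kind attains the minimax rate of independent sampling (Theorem 5.1).

For a single index, the critical condition is $\sum_r\lambda_r^{1/3}<\infty$. Cube roots of covariances have appeared in sufficient conditions for associated data since Bagai and Prakasa Rao [19]. We show that in the present problem they cannot be improved.

The positive results come from a variance bound that holds for every design. It combines the smoothing of indicators, as in [19], with random signs and the Hardy–Littlewood maximal inequality. The matching negative results come from a process on a dyadic tree in which observations merge at all time scales. We also use Newman's covariance and characteristic-function arguments [20] and the covering argument of [2]. The inductive choice of sample sizes in Theorem 4.2 follows the pattern of [6, 7].

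Section 2 gives the notation and assumptions. Sections 3 and 4 treat fixed and $k$NN bandwidths, and Section 5 treats rates. Sections 6 and 7 discuss the results and their limits.

## 2. Notation and assumptions

### 2.1. Model and modes of convergence

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space and $\mathbb E|Y|<\infty$. For known orthonormal directions $\theta_1,\dots,\theta_d$, put
$$U_i=(\langle\theta_l,X_i\rangle)_{l\le d},\qquad Z_i=(U_i,Y_i),\qquad m(u)=\mathbb E(Y\mid U=u).$$
The setting of [15] is $d=1$. In examples we specify only $U_i$ and take $X_i=\sum_lU_i^{(l)}\theta_l$.

Let $\mu$ be the law of $U$. The loss of an estimator $\widehat m_n$ is
$$L_n=\int\min\{1,|\widehat m_n-m|\}\,d\mu .$$
The estimator is *consistent* if $L_n\to0$ in probability. The convergence is *almost complete* if $\sum_n\mathbb P(L_n>\varepsilon)<\infty$ for every $\varepsilon>0$. If $Y$ is bounded and $\widehat m_n$ is clipped to the same bound, consistency is equivalent to convergence of the $L^p(\mu)$ risk for every finite $p$.

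We write $B(u,v)$ for a closed Euclidean ball and $|Q|$ for the volume of a cube. Positive constants $c,C$ may change from line to line.

### 2.2. Estimators

Fix a degree $\ell\ge0$. The estimator $\widehat m_n(u;h)$ is $P(0)$, where $P$ minimizes
$$\sum_{i=1}^n\Big\{Y_i-P\Big(\frac{U_i-u}h\Big)\Big\}^2K\Big(\frac{U_i-u}h\Big)$$
over polynomials of degree at most $\ell$. It is set to $0$ if $h=0$ or the minimizer is not unique. Degrees $0$ and $1$ give the Nadaraya–Watson (NW) and local linear (LL) estimators.

The *ridged LL estimator* adds the penalty $\tau|\nabla P|^2\sum_iK((U_i-u)/h)$ for a fixed $\tau>0$.

The $k$NN estimator is $\widehat m_n(u;H_{n,k}(u))$, where $H_{n,k}(u)$ is the $k$th smallest of the distances $|U_i-u|$.

### 2.3. Quasi-association and dependence coefficient

Lipschitz constants refer to the distance $\sum_i(|u_i-u_i'|+|y_i-y_i'|)$. Given $\lambda=(\lambda_r)_{r\ge1}$, let $\mathcal P(\lambda)$ be the class of sequences as above for which there is a constant $C_0$ such that
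$$|\operatorname{Cov}(F(Z_I),G(Z_J))|\le C_0\operatorname{Lip}(F)\operatorname{Lip}(G)\sum_{i\in I}\sum_{j\in J}\lambda_{|i-j|}\tag{2.1}$$
for all disjoint finite sets $I,J$ and all bounded Lipschitz $F,G$. Let $\mathcal P_{ac}(\lambda)$ be the subclass in which $\mu$ has a density. An estimator is consistent on a class if it is consistent for each member.

Put $\beta=d/(d+2)$ and
$$\kappa_n=1+\sum_{r=1}^n\lambda_r^\beta,\qquad \kappa_n(h)=1+\sum_{r=1}^n\min\{\lambda_r^\beta,\lambda_rh^{-2}\}\le\kappa_n .$$

**Remark 2.1.** The inequality displayed in [15] has a single coefficient in place of the double sum. With $\lambda_r\to0$, that version forces independence. Indeed, apply it to the sums of $T$ widely spaced translates of $F$ and of $G$, and let the spacing grow. This gives $T|\operatorname{Cov}(F,G)|\le\operatorname{Lip}(F)\operatorname{Lip}(G)\lambda_1$ for every $T$. We therefore use the form in [9].

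**Remark 2.2.** In the strict definition of [9], $C_0\lambda_r$ is the sum of the absolute covariances between the coordinates of $Z_0$ and $Z_r$. For $d=1$, all our counterexamples satisfy this strict definition.

In each dependent example, $Z_i$ is a function of a hidden associated family and of private randomness that is independent across $i$, and it is increasing in the hidden family. Hence increasing functions of $Z_I$ and $Z_J$ are nonnegatively correlated. As in [20], apply this to $\operatorname{Lip}(F)\sum_{i\in I}(U_i+Y_i)\pm F$ and to the analogous functions for $G$. The result is
$$|\operatorname{Cov}(F,G)|\le\operatorname{Lip}(F)\operatorname{Lip}(G)\sum_{i\in I}\sum_{j\in J}\operatorname{Cov}(U_i+Y_i,U_j+Y_j).\tag{2.2}$$
We recall that increasing functions of independent variables are associated [21].

### 2.4. Assumptions

**(A1) Kernel.** $K$ is Borel and continuous almost everywhere, and $c_K\mathbf 1_{B(0,c_K)}\le K\le\mathbf 1_{B(0,1)}$ for some $c_K>0$.

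**(A1′) Lipschitz kernel.** $K$ satisfies (A1) and is Lipschitz.

**(A2) Decay.** The sequence $\lambda$ is positive, nonincreasing and tends to $0$.

**(A3) Regularity of the decay.** Either $\sum_r\lambda_r^\beta<\infty$, or $\lambda$ is *doubling*, meaning that $\inf_r\lambda_{2r}/\lambda_r>0$.

**Commentary on the assumptions.**

- (A1) includes the indicator kernel, and hence the classical $k$NN rule.
- (A2) allows arbitrarily slow decay. It implies $\kappa_n=o(n)$.
- (A3) is used only for necessity. It covers exponential decay and all regularly varying sequences.

Assumptions (A1) and (A2) are in force throughout.

## 3. Main results for fixed bandwidths

Consider the condition
$$h_n\to0,\qquad nh_n^d/\kappa_n\to\infty.\tag{3.1}$$

**Theorem 3.1.**

*(i) Under (3.1), the estimator $\widehat m_n(\cdot;h_n)$ of any degree is consistent on $\mathcal P_{ac}(\lambda)$.*

*(ii) Under (3.1) and (A1′), the NW and ridged LL estimators are consistent on all of $\mathcal P(\lambda)$.*

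*(iii) Assume (A3). If any one of these estimators is consistent on $\mathcal P_{ac}(\lambda)$, then (3.1) holds.*

*(iv) If $Y$ is bounded and $\lambda$ decays faster than every power, then the convergence in (i) and (ii) is almost complete.*

We need some notation. For $0<h\le1$, call a measure $\nu$ on $\mathbb R^d$ *$(A,h)$-regular* if it is supported in $B(0,A)$ and $\nu(B(u,h))\le Ah^d$ for all $u$. By covering, $\nu(B(u,v))\le Cv^d$ for all $v\ge h$, and $\nu(\mathbb R^d)\le C$.

For a Lipschitz function $g$ on $\mathbb R$ and a compactly supported Lipschitz function $\phi$ on $\mathbb R^d$, put
$$T_n(g,\phi;u)=\frac1{nh^d}\sum_{i=1}^ng(Y_i)\,\phi\Big(\frac{U_i-u}h\Big),\qquad D_n(g,\phi,\nu)=\int|T_n-\mathbb ET_n|\,d\nu .$$

*Proof of Theorem 3.1.* We use Lemmas 3.3 and 3.4 below, and write $h=h_n$.

**Step 1: Reduction to deterministic samples.** Let $D_n^{(1)},D_n^{(2)},\dots$ be countably many statistics of the above type. Suppose that $L_n\to0$ along every sequence of deterministic samples of increasing sizes along which all the $D_n^{(l)}$ tend to $0$. Then for every $\varepsilon>0$ there is an $l_0$ such that
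$$\{L_n>\varepsilon\}\subset\bigcup_{l\le l_0}\{D_n^{(l)}>1/l_0\}\qquad\text{for all }n\ge l_0 .$$
Otherwise, choosing a violating sample for each $l_0$ would contradict the supposition. By Lemma 3.3, parts (i), (ii) and (iv) follow once the supposition is verified.

**Step 2: Designs with a density.** Let $p$ be the density of $\mu$. Take $g\in\{1,y^+,y^-\}$ and $\phi$ in a countable class that determines vague convergence. Let $\nu$ range over Lebesgue measure restricted to $B(0,A)$, $A\in\mathbb N$.

Write $m_g(u)=\mathbb E(g(Y)\mid U=u)$. Since $pm_g$ is integrable, $\mathbb ET_n\to pm_g\int\phi$ in $L^1(du)$. Along samples as in Step 1, $T_n$ has the same limit locally in $L^1$. Thus every subsequence has a further subsequence along which, for almost every $u$,
$$\frac1{nh^d}\sum_{i=1}^ng(Y_i)\,\delta_{(U_i-u)/h}\longrightarrow p(u)m_g(u)\,dz\quad\text{vaguely}.\tag{3.2}$$

A polynomial times $K$ is bounded, compactly supported and continuous almost everywhere. Hence the coefficients of the normal equations converge. When $p(u)>0$, the limiting system is nonsingular and its solution is the constant polynomial $m(u)$. Therefore $\widehat m_n\to m$ $\mu$-almost everywhere along the subsequence, and $L_n\to0$.

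**Step 3: Arbitrary designs.** Put $\bar p(u)=\mathbb ET_n(1,K;u)$, so that $\bar p(u)\ge c_Kh^{-d}\mu(B(u,c_Kh))$. Let $\nu_n(du)=\mu(du)/\bar p(u)$. A set of diameter at most $c_Kh$ has $\nu_n$-measure at most $h^d/c_K$. So the restriction of $\nu_n$ to a fixed ball is regular, with a constant independent of $n$.

Use these restrictions, the same functions $g$, and $\phi(z)\in\{K(z),z_1K(z),\dots,z_dK(z)\}$. Along samples as in Step 1, $(T_n-\mathbb ET_n)/\bar p\to0$ in $\mu$-measure.

For the bias, consider
$$b_n(m)=h^{-d}\iint K\Big(\frac{x-u}h\Big)|m(x)-m(u)|\,\mu(dx)\,\nu_n(du).$$
This seminorm is at most $C\|m\|_{L^1(\mu)}$, because $\nu_n(B(x,h))\le Ch^d$. It tends to $0$ for uniformly continuous functions, and hence for every $m\in L^1(\mu)$.

Write $z_i=(U_i-u)/h$ and $w_i=K(z_i)/\sum_jK(z_j)$. We have shown that
$$\sum_iw_i\,(Y_i-m(u))\,(1,z_i)\longrightarrow0\quad\text{in }\mu\text{-measure}.$$
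The first coordinate is the error of the NW estimator. The ridged LL estimator reproduces constants, and its quadratic form satisfies
$$\sum_iw_i(a+b\cdot z_i)^2+\tau|b|^2\ge c(a^2+|b|^2).$$
Its error therefore tends to $0$ as well.

**Step 4: Necessity of $h_n\to0$.** Suppose that $h_n\ge c$ along a subsequence. Take independent $U_i$, uniform on $[0,1]^d$. For each $u$ in the cube, with probability tending to one, the weighted Gram matrix of the monomials in $U_i-u$ has smallest eigenvalue at least $c'n$. Here $c'$ does not depend on $u$.

On this event each of our estimators satisfies $|\widehat m_n(u)|\le Cn^{-1}\sum_i|Y_i|$. Take $Y_i=\mathbf 1_Q(U_i)$ for a subcube with $C|Q|<1/4$. Then for each $u\in Q$, $|\widehat m_n(u)|\le1/2$ with probability tending to one, while $m(u)=1$.

**Step 5: Necessity of $nh_n^d/\kappa_n\to\infty$.** Suppose that $nh_n^d\le T\kappa_n$ along a subsequence. We use examples with $U$ uniform on $[0,1]^d$, $Y\in\{0,1\}$ and $m\equiv1/2$. If $B(u,h)$ contains no observation with response $1$, then $\widehat m_n(u)=0$. It suffices to bound the probability of this event from below, uniformly in $u$.

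If $\kappa_n$ is bounded, take independent observations. The probability is at least $(1-Ch^d)^n\ge c$ for large $n$.

Otherwise $\lambda$ is doubling, and we use the process of Lemma 3.4. Since $\kappa_n\to\infty$, we have $\Gamma_n\sim\Lambda^\beta\kappa_n$. By part (c) of that lemma, the probability is at least $1-CT\Lambda^{-\beta}$ for large $n$. This exceeds $1/2$ when $\Lambda$ is large. ∎

We now prove the lemmas. The first shows that many neighborhoods together carry no more covariance than a single one may carry.

**Lemma 3.1.** *Let $f_1,\dots,f_N$ be bounded $L$-Lipschitz functions, at most $N_0$ of which are nonzero at any point. Under (2.1), for $r\ge1$,*
$$\Big|\sum_b\operatorname{Cov}(f_b(Z_0),f_b(Z_r))\Big|\le4C_0N_0^2L^2\lambda_r .$$

*Proof.* For any signs $\epsilon_b$, the function $F=\sum_b\epsilon_bf_b$ is $2N_0L$-Lipschitz. Apply (2.1) to $\operatorname{Cov}(F(Z_0),F(Z_r))$ and average over independent uniform signs. ∎

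**Lemma 3.2 (Distribution-free inequality).** *Assume (2.1). If $g$ is bounded and $\nu$ is $(A,h)$-regular, then*
$$\mathbb ED_n(g,\phi,\nu)\le C\sqrt{\frac{\kappa_n(h)}{nh^d}},$$
*where $C$ depends only on $d$, $A$, $C_0$, $g$ and $\phi$.*

*Proof.* Let $\phi$ vanish outside $B(0,\rho)$, with $\rho\ge1$. The function $f_u(x,y)=g(y)\phi((x-u)/h)$ is bounded and $C/h$-Lipschitz. For a Borel set $E\subset B(0,A)$, put
$$c_r(E)=\int_E\operatorname{Cov}(f_u(Z_0),f_u(Z_r))\,\nu(du).$$
By Fubini's theorem, $\int\mu(B(u,\rho h))\,\nu(du)\le Ch^d$. In particular, $c_0(E)\le Ch^d$.

**Step 1: Testing at scale $h$.** Partition space into cubes $Q_b$ of side $h$. When $\nu(E\cap Q_b)>0$, draw $u_b$ from the normalized restriction of $\nu$ to $E\cap Q_b$. The functions $\nu(E\cap Q_b)^{1/2}f_{u_b}$ have bounded overlap and are $Ch^{d/2-1}$-Lipschitz. Applying Lemma 3.1 and averaging over the $u_b$ gives
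$$|c_r(E)|\le Ch^d\lambda_rh^{-2}.\tag{3.3}$$

**Step 2: Testing at a larger scale.** Define
$$M(u)=\sup_{v\ge h}v^{-d}\mu(B(u,v)).$$
Suppose that $M\le t$ on $E$, where $t\ge1$, and let $w\ge h$. Choose a maximal $w$-separated set $\{x_b\}\subset E$. Let $\chi_b$ be a $1/w$-Lipschitz function with values in $[0,1]$, equal to $1$ on $B(x_b,(\rho+1)w)$ and to $0$ outside $B(x_b,(\rho+2)w)$. These functions have bounded overlap.

The set of $u\in E$ such that $U_0,U_r\in B(u,\rho h)$ has $\nu$-measure at most $Ch^d$. It is empty unless $\chi_b(U_0)=\chi_b(U_r)=1$ for some $b$. Hence
$$|c_r(E)|\le Ch^d\sum_b\mathbb E[\chi_b(U_0)\chi_b(U_r)]+C\int_E\mu(B(u,\rho h))^2\,\nu(du).$$
The last term is at most $Cth^{2d}$. Also $\mathbb E\chi_b\le Ctw^d$ and $\sum_b\mathbb E\chi_b\le C$. Lemma 3.1 therefore gives
$$|c_r(E)|\le Ch^d(tw^d+\lambda_rw^{-2}).\tag{3.4}$$

By (3.3), the bound (3.4) also holds for $w<h$. We may thus take $w=(\lambda_r/t)^{1/(d+2)}$. Combining the result with (3.3) and summing over the lags, we obtain
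$$\int_E\operatorname{Var}T_n\,d\nu\le C\,t^{2/(d+2)}\,\frac{\kappa_n(h)}{nh^d}.\tag{3.5}$$

**Step 3: Summation over the levels of $M$.** Each point of $\{M>t\}$ is the center of a ball of radius $v\ge h$ whose $\mu$-measure exceeds $tv^d$. By Vitali's covering lemma, there is a disjoint subfamily whose fivefold enlargements cover $\{M>t\}$. Regularity of $\nu$ then gives $\nu(M>t)\le C/t$.

Inside $B(0,A)$, let $E_0=\{M\le1\}$ and $E_l=\{2^{l-1}<M\le2^l\}$ for $l\ge1$. Then $\nu(E_l)\le C2^{-l}$. By the Cauchy–Schwarz inequality and (3.5),
$$\mathbb ED_n\le C\sqrt{\frac{\kappa_n(h)}{nh^d}}\ \sum_{l\ge0}2^{-l/2}\,2^{l/(d+2)}.$$
The series converges because $d\ge1$. ∎

**Lemma 3.3.** *Assume (2.1) and (3.1). Let $g\in\{1,y^+,y^-\}$, and let $\nu_n$ be deterministic $(A,h_n)$-regular measures. Then $D_n(g,\phi,\nu_n)\to0$ in mean. Under the assumptions of Theorem 3.1(iv), the convergence is almost complete.*

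*Proof.* Replacing $g$ by $\min(g,T)$, with $T\ge1$, changes $\mathbb ED_n$ by at most $C\,\mathbb E(|Y|-T)^+$. The first claim therefore follows from Lemma 3.2. For the second claim, we may assume that $g$ is bounded.

**Step 1: Blocks.** Keep blocks of length $\lfloor n^{1/2}\rfloor$ separated by gaps of length $q=\lfloor n^{1/4}\rfloor$, and discard the remaining indices. Let $S(u)$ be the sum of $f_u(Z_i)-\mathbb Ef_u(Z_i)$ over the retained indices, and put $D'=(nh^d)^{-1}\int|S|\,d\nu_n$. Each summand has $L^1(\nu_n)$ norm at most $Ch^d$. Hence $D'\le C$ and $|D_n-D'|\le Cn^{-1/4}$.

Define $S^*$ and $D^*$ in the same way from independent copies of the blocks. Changing one block changes $D^*$ by at most $Cn^{-1/2}$. McDiarmid's inequality gives $\mathbb P(|D^*-\mathbb ED^*|>t)\le2e^{-ct^2\sqrt n}$, and so
$$\mathbb E(D^*-\mathbb ED^*)^6\le Cn^{-3/2}.$$

**Step 2: Comparison of moments.** Fix points $u_1,\dots,u_p$ with $p\le6$. Apply (2.1) to real and imaginary parts, removing one block at a time. At frequency $t\in\mathbb R^p$, the characteristic functions of $(S(u_l))_{l\le p}$ and $(S^*(u_l))_{l\le p}$ differ by at most $C|t|^2h^{-2}n^2\lambda_q$. For large $n$ we have $h^{-1}\le n$, and $\lambda_q$ is smaller than every negative power of $n$.

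Uniformly for $|x|\le Cn$,
$$|x|=\frac2\pi\int_{n^{-20}}^{n^{20}}\frac{1-\cos tx}{t^2}\,dt+O(n^{-18}).$$
Substitute this formula for each factor and expand the product of cosines into characters. This gives
$$\mathbb E\prod_{l\le p}|S(u_l)|-\mathbb E\prod_{l\le p}|S^*(u_l)|=O(n^{-13}),$$
uniformly in the points. After integration, the first six moments of $D'$ and $D^*$ differ by $O(n^{-13})$.

It follows that $\mathbb ED^*\to0$ and $\mathbb E(D'-\mathbb ED^*)^6\le Cn^{-3/2}$. Markov's inequality completes the proof. ∎

The next lemma gives a process whose return probabilities are as large as (3.4) allows, at all lags at once.

**Lemma 3.4 (The extremal process).** *Let $\lambda$ be doubling and let $\Lambda\ge2/\lambda_1$. Put*
$$\gamma_r=\min\{1,(\Lambda\lambda_r)^\beta\},\qquad\Gamma_n=1+\sum_{r=1}^n\gamma_r .$$
*There is a stationary sequence $\Xi(i)$, uniform on $[0,1]^d$, with the following properties. The constants do not depend on $\Lambda$.*

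*(a) Let $\Xi_0,\Xi_1$ be independent copies of $\Xi$, and let $Y_i$ be fair bits, independent of each other and of both copies. Put $U_i=\Xi_{Y_i}(i)$. Then $m\equiv1/2$, and (2.1) holds with $C_0=C\Lambda$.*

*(b) The visits of $\Xi$ to any dyadic cube $Q$ form a stationary renewal process, and for $r\ge1$,*
$$c\gamma_r\le\mathbb P(\Xi(r)\in Q\mid\Xi(0)\in Q)\le C(\gamma_r+|Q|).$$

*(c) For every ball, $\mathbb P(\Xi(i)\in B(u,v)\text{ for some }1\le i\le n)\le Cnv^d/\Gamma_n$.*

*Proof.* **Step 1: Construction.** For $j\ge0$, let
$$R_j=\min\{r\ge1:\Lambda\lambda_r\le2^{-(d+2)j}\}\ge2 .$$
By doubling, $\Lambda\lambda_{R_j}\asymp2^{-(d+2)j}$, and there is a $b>0$ such that $\lambda_r/\lambda_{r'}\le C(r'/r)^b$ for $r\le r'$. Hence $R_{j'}/R_j\ge c\,2^{(j'-j)(d+2)/b}$ for $j'\ge j$, and
$$\sum_{l\le j}R_l\le CR_j,\qquad\sum_{l\ge j}R_l^{-1}\le CR_j^{-1}.\tag{3.6}$$

Give each dyadic cube of side $2^{-j}$ in $[0,1]^d$ a *pointer* to one of its $2^d$ children. At each time, the pointer is redrawn uniformly with probability $p_j=1-e^{-1/R_j}$, and otherwise it is kept. All pointers are independent and stationary. Let $\Xi(i)$ be the point reached by following the pointers at time $i$ down from the unit cube. It is uniformly distributed.

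**Step 2: Return probabilities.** A visit to a cube $Q$ of level $j$ means that the pointers of its $j$ ancestors are in one specified joint state. These pointers form a Markov chain, so the visits form a renewal process. Its return probability is
$$\pi_j(r)=\prod_{l<j}\{2^{-d}+(1-2^{-d})e^{-r/R_l}\}.$$

Let $j(r)=\min\{j:R_j>r\}$. Then $2^{-dj(r)}\asymp\gamma_r$ and $2^{-(d+2)j(r)}\le\Lambda\lambda_r$. The $l$th factor lies between $\max\{2^{-d},e^{-r/R_l}\}$ and $\min\{1,2^{-d}(1+2^dR_l/r)\}$. By (3.6),
$$c\,2^{-dj(r)}\le\pi_j(r)\le C\,2^{-d\min(j,j(r))}.\tag{3.7}$$
This proves (b).

The expected number of visits to $Q$ up to time $2n$ is $2n|Q|$. Conditioning on the first visit gives
$$2n|Q|\ge\mathbb P(\text{a visit in }[1,n])\sum_{r=0}^n\pi_j(r)\ge c\,\Gamma_n\,\mathbb P(\text{a visit in }[1,n]).$$
The part of a ball inside the unit cube is covered by boundedly many dyadic cubes of side at most $v$. This proves (c).

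**Step 3: Covariances at one level.** Let $F=F(Z_I)$ and $G=G(Z_J)$ be $1$-Lipschitz, with $I$ and $J$ disjoint. Let $\mathcal F_j$ be generated by the responses and by all pointers of levels less than $j$. Write $F_j=\mathbb E(F\mid\mathcal F_j)$, and define $G_j$ similarly. The variables $F_0$ and $G_0$ depend on disjoint sets of responses, so
$$\operatorname{Cov}(F,G)=\sum_{j\ge0}\mathbb E\operatorname{Cov}(F_{j+1},G_{j+1}\mid\mathcal F_j).\tag{3.8}$$

For square-integrable functions $\Phi,\Psi$ of countably many independent variables, the martingale proof of the Efron–Stein inequality gives
$$|\operatorname{Cov}(\Phi,\Psi)|\le\sum_\alpha\|\Phi-\Phi^{(\alpha)}\|_2\,\|\Psi-\Psi^{(\alpha)}\|_2,$$
where the superscript means that variable $\alpha$ is resampled. We apply this conditionally on $\mathcal F_j$. The variable $\alpha=(y,Q,t)$ consists of the redraw indicator and the proposed value at time $t$, for the pointer of the level-$j$ cube $Q$ in copy $y$.

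Resampling this variable can move $U_i$ only if $Y_i=y$, $U_i\in Q$ and $i\ge t$. These conditions are $\mathcal F_j$-measurable. A move also requires a redraw at time $t$ in one of the two versions, and none in $(t,i]$. This has probability at most $2p_je^{-(i-t)/R_j}$. The size of the move is at most $\sqrt d\,2^{-j}$. Hence the conditional norm satisfies
$$\|F_{j+1}-F_{j+1}^{(\alpha)}\|_2\le\sqrt{2dp_j}\;2^{-j}\sum_{i\in I,\ i\ge t}\mathbf 1\{Y_i=y,\ U_i\in Q\}\,e^{-(i-t)/(2R_j)}.$$

The same bound holds for $G$. Moreover,
$$p_j\sum_{t\le\min(i,i')}e^{-(i+i'-2t)/(2R_j)}=e^{-|i-i'|/(2R_j)}.$$
Therefore the $j$th term of (3.8) is at most, in absolute value,
$$2d\sum_{i\in I}\sum_{i'\in J}4^{-j}\,\pi_j(|i-i'|)\,e^{-|i-i'|/(2R_j)}.$$

**Step 4: Summation over levels.** Fix a lag $r\ge1$. By (3.7), the levels $j\ge j(r)$ contribute at most $C2^{-(d+2)j(r)}\le C\Lambda\lambda_r$. A level $j<j(r)$ has $R_j\le r$ and contributes at most
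$$C2^{-(d+2)j}e^{-r/(2R_j)}\le C\Lambda\lambda_r\,(r/R_j)^be^{-r/(2R_j)}\le C\Lambda\lambda_r\,R_j/r .$$
By (3.6), these terms also sum to at most $C\Lambda\lambda_r$. This proves (a). ∎

When $d=1$, $\Xi(i)$ is increasing in every pointer. Each pointer is a stochastically monotone Markov chain on a totally ordered set, and hence is associated. So Remark 2.2 applies.

## 4. Main results for *k*NN bandwidths

### 4.1. Designs with a density

**Theorem 4.1.** *The $k$NN estimator of any degree is consistent on $\mathcal P_{ac}(\lambda)$ if*
$$k_n/n\to0,\qquad k_n/\kappa_n\to\infty.\tag{4.1}$$
*Under (A3), this condition is also necessary. If (4.1) holds, $Y$ is bounded and $\lambda$ decays faster than every power, then the convergence is almost complete.*

*Proof.* **Step 1: Sufficiency.** Put $h=(k_n/n)^{1/d}$, which satisfies (3.1). We follow Steps 1 and 2 of the proof of Theorem 3.1. At a point with $p(u)>0$ where (3.2) holds, the case $g=1$ gives
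$$H_{n,k_n}(u)/h\to(v_d\,p(u))^{-1/d},$$
where $v_d$ is the volume of the unit ball. So (3.2) remains true with $H_{n,k_n}(u)$ in place of $h$, and the normal equations converge as before. This proves both convergence claims.

**Step 2: Necessity, independent examples.** Suppose that $k_n\ge cn$ along a subsequence. For independent uniform covariates, the radius is then bounded below with probability tending to one, and Step 4 of Theorem 3.1 applies.

Next suppose that $k_n\le T\kappa_n$ along a subsequence. If $\kappa_n$ is bounded, take independent uniform covariates and independent fair bits as responses. The estimator equals $0$ with probability at least $2^{-k_n}\ge c$, while $m\equiv1/2$.

**Step 3: Necessity when $\kappa_n\to\infty$.** Use the process of Lemma 3.4. For $u\in[0,1]^d$ and large $n$, choose a dyadic cube $Q\ni u$ with
$$4T\kappa_n\le n|Q|\le2^{d+2}T\kappa_n .$$
By part (c), we can fix $\Lambda$ so that $\Xi_1$ avoids $B(u,\operatorname{diam}Q)$ during $[1,n]$ with probability at least $1/2$, for all large $n$.

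Let $N$ count the times $1\le i\le n$ with $Y_i=0$ and $\Xi_0(i)\in Q$. Then $\mathbb EN=n|Q|/2\ge2k_n$. By part (b),
$$\mathbb EN^2\le Cn|Q|(\Gamma_n+n|Q|)\le C(\Lambda,T)(\mathbb EN)^2 .$$
The Paley–Zygmund inequality gives $\mathbb P(N\ge k_n)\ge c$.

The two events are independent. On their intersection, all responses in the $k$NN ball are $0$, so the estimator is $0$. The bounds are uniform in $u$, and hence $\mathbb EL_n$ does not tend to $0$. ∎

### 4.2. Arbitrary designs

In view of Stone's theorem and Theorem 3.1(ii), one might expect that Theorem 4.1 needs no density. This is false, however fast the positive sequence $\lambda$ decays.

**Theorem 4.2.** *Let $d=1$, $k_n=o(n)$ and $h_n\to0$. There is a sequence in $\mathcal P(\lambda)$ with $\mu$ nonatomic on $[0,1]$, $Y\in\{0,1\}$ and $m\equiv1/2$ that has the following property. For infinitely many $n$, with probability at least $1/3$, every $u$ in the support of $\mu$ satisfies:*

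*(a) all observations in $B(u,H_{n,k_n}(u))$ have the same response;*

*(b) the LL estimator with bandwidth $h_n$ has $|\widehat m_n(u;h_n)-1/2|\ge1/4$.*

*Consequently, no sequence $k_n$ makes a $k$NN estimator of any degree consistent on $\mathcal P(\lambda)$, and no sequence $h_n$ does so for the unmodified LL estimator.*

*Proof.* **Step 1: Construction.** Let $Y_i$ and $W_j(i)$ be independent fair bits. For $j\ge1$ and $y\in\{0,1\}$, let $V_{j,y}(i)$ be the maximum of the last $R_j$ terms of an i.i.d. Bernoulli sequence. Choose its parameter so that $\mathbb P(V_{j,y}(i)=1)=1/2$. All these sequences are independent. Put
$$U_i=\sum_{j\ge1}\{a_{2j-1}V_{j,Y_i}(i)+a_{2j}W_j(i)\}.$$
Here $a_0=1$ and $0<a_{l+1}\le\eta a_l$, where $\eta\le1/10$ is a small constant depending on $c_K$. The integers $R_j$ and the coefficients $a_l$ are chosen below.

Given $Y_i$, the digits of $U_i$ are independent fair bits. Hence $\mu$ is nonatomic and $m\equiv1/2$.

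A *cylinder of order $l$* is the part of the support with prescribed first $l$ digits. Its diameter is at most $2a_{l+1}\le2\eta a_l$. Distinct cylinders of order $l$ are at distance at least $a_l/2$.

**Step 2: Choice of parameters.** Suppose that stages $1,\dots,j-1$ are fixed. The response and the first $2j-2$ digits form a finitely dependent sequence, uniform on $N_j=2^{2j-1}$ patterns.

First choose $n=n_j>n_{j-1}$ so large that $k_n\le n/(2N_j)$ and $h_n<a_{2j-2}/2$. Require also that, with probability at least $0.9$, every pattern occurs between $n/(2N_j)$ and $2n/N_j$ times.

Next choose $R_j$ so large that, with probability at least $0.45$, both $V_{j,0}$ and $V_{j,1}$ are constant on $[1,n_j]$ and differ from each other. This is possible because the probability tends to $1/2$ as $R_j\to\infty$.

Finally, set
$$a_{2j-1}=\min\{\eta a_{2j-2},\ c_Kh_{n_j}/2,\ (2^{-j}\lambda_{R_j})^{1/2}\},\qquad a_{2j}=\eta a_{2j-1}.$$

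**Step 3: Dependence.** The family $V$ is associated and $U_i$ is increasing in it, so (2.2) holds. For $r\ge1$, the covariances involving a response vanish, and
$$\operatorname{Cov}(U_0,U_r)\le\sum_{j:R_j>r}a_{2j-1}^2\le\sum_{j:R_j>r}2^{-j}\lambda_{R_j}\le\lambda_r .$$

**Step 4: Behavior of the estimators.** At $n=n_j$, the two events of Step 2 occur together with probability at least $1/3$. On this event, every cylinder of order $2j-1$ contains at least $k_n$ observations, all with the same response. These are closer to any point of the cylinder than all other observations are. This proves (a).

For (b), the observations with positive weight are exactly those in the cylinder of order $2j-2$ that contains $u$. Their weights lie in $[c_K,1]$. After translation and division by $a_{2j-1}$, they form one group in $[0,2\eta]$ and one in $[1,1+2\eta]$. The two groups have opposite responses, and their total weights differ by a factor of at most $4/c_K$.

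In these coordinates the normalized Gram matrix is bounded below in terms of $c_K$. The responses differ by at most $2\eta$ from one of the lines $x$ and $1-x$. The least squares fit does not depend on the affine choice of coordinates, so its value at $u$ is within $C\eta$ of $0$ or $1$. This proves (b) for small $\eta$.

By (a), a $k$NN estimator takes only the values $0$ and $1$ on this event. Sequences with $k_n/n\not\to0$ or $h_n\not\to0$ were already excluded by the independent examples above. ∎

**Remark 4.1.** Part (a) also applies to every data-driven choice of $k\le k_n$, including cross-validation over such a range. The theorem does not contradict [15], whose small-ball assumptions exclude this design. It shows that the transfer from fixed to $k$NN bandwidths needs some assumption on the design.

## 5. Rates of convergence

The series $\sum_r\lambda_r^\beta$ also limits what an arbitrary estimator can achieve. Fix $s>0$. Let $\mathcal P_s$ consist of the sequences such that:

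- (2.1) holds with a fixed constant $C_0$, taken sufficiently large in terms of $\lambda$ and $d$;
- $U\in[0,1]^d$ and $|Y|\le1$;
- $m$ belongs to the unit Hölder ball of order $s$ on the cube;
- if $s>1$, $\mu$ has a density with values in $[1/2,2]$.

For $s\le1$ the design is arbitrary. Define the minimax risk
$$\mathcal R_n=\inf_{\widehat m_n}\sup_{\mathcal P_s}\mathbb E\int|\widehat m_n-m|\,d\mu .$$

**Theorem 5.1.** *We have*
$$\mathcal R_n\le C\inf_{0<h\le1}\Big\{h^s+\sqrt{\frac{\kappa_n(h)}{nh^d}}\Big\}.\tag{5.1}$$
*Suppose that $\lambda$ is doubling. If $\sum_r\lambda_r^\beta=\infty$, then $n^{s/(2s+d)}\mathcal R_n\to\infty$. If $\sum_{r>R}\lambda_r\le CR\lambda_R$ for all $R$, then (5.1) is the exact order of $\mathcal R_n$.*

*Proof.* **Step 1: Upper bound.** Take a Lipschitz kernel, and let $g$ be the identity clipped to $[-1,1]$.

For $s\le1$, use the NW estimator. Put $\bar m=\mathbb ET_n(g,K)/\bar p$, so that $|\bar m-m|\le h^s$. Since $|\widehat m_n|\le1$ and $T_n(g,K)=\widehat m_nT_n(1,K)$,
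$$\bar p\,|\widehat m_n-\bar m|\le|T_n(g,K)-\mathbb ET_n(g,K)|+|T_n(1,K)-\bar p|.$$
Now apply Lemma 3.2 with $\nu(du)=\mu(du)/\bar p(u)$.

For $s>1$, use degree $\lceil s\rceil-1$ and clip the estimator to $[-1,1]$. The expected normalized Gram matrix is uniformly positive definite, and the population fit has bias $O(h^s)$. Let $\Delta(u)$ be the sum of $|T_n-\mathbb ET_n|$ over the coefficients of the normal equations. Then $|\widehat m_n-m|\le C(h^s+\Delta)$. This follows from matrix perturbation when $\Delta$ is small, and from clipping otherwise. Apply Lemma 3.2 with $\nu=\mu$.

**Step 2: A family of processes.** Let $\Lambda=2/\lambda_1$ and $h=2^{-J}$. Stop the construction of Lemma 3.4 at level $J$. The pointer of a level-$J$ cube $Q$ now selects a point of $Q$, and is still redrawn with probability $p_J$.

In copy $0$, that point is uniform on $Q$. In copy $1$, its density relative to the uniform law on $Q$ is
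$$q_\omega(u)=1+\varepsilon\,\omega_Q\,\psi((u-u_Q)/h),\qquad\omega_Q\in\{-1,1\}.$$
Here $u_Q$ is the lower corner of $Q$. The function $\psi\ne0$ is smooth and supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$.

Steps 3 and 4 of Lemma 3.4 apply unchanged to the levels $j\le J$, so (2.1) holds. The design density is $(1+q_\omega)/2$, and $m=q_\omega/(1+q_\omega)$. These processes therefore belong to $\mathcal P_s$ when $\varepsilon\le ch^s$. Changing one sign $\omega_Q$ changes $m$ by at least $c\varepsilon h^d$ in $L^1(Q)$.

**Step 3: Information in one cube.** Let $N_Q$ be the number of distinct draws of the last pointer in $Q$ that $\Xi_1$ uses during $[1,n]$. Condition on all the randomness except the values of these draws. This shows that the Kullback–Leibler divergence between two samples whose laws differ only in $\omega_Q$ is at most $C\varepsilon^2\,\mathbb EN_Q$.

Let $\Theta$ be the time between consecutive visits of $\Xi_1$ to $Q$. By the renewal equation, the probability that the pointer is redrawn between one visit and the next is
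$$1-\mathbb Ee^{-\Theta/R_J}=\Big(\sum_{r\ge0}\pi_J(r)e^{-r/R_J}\Big)^{-1}\le\frac C{\kappa_{R_J}}.$$
The expected number of visits is $nh^d$. Every used draw except the first is preceded by a visit that is followed by such a redraw. With Lemma 3.4(c) for the first draw, we get
$$\mathbb EN_Q\le\frac{Cnh^d}{\kappa_n}+\frac{Cnh^d}{\kappa_{R_J}}\le\frac{Cnh^d}{\kappa_{\min(n,R_J)}}.$$

Choose $\varepsilon$ so that all these divergences are at most $1/2$. Assouad's lemma and Pinsker's inequality [22] then give
$$\mathcal R_n\ge c\min\Big\{h^s,\sqrt{\frac{\kappa_{\min(n,R_J)}}{nh^d}}\Big\}\qquad\text{for every }h=2^{-J}.\tag{5.2}$$

**Step 4: Conclusion.** Suppose that the series diverges. For fixed $T$, choose a dyadic $h\asymp Tn^{-1/(2s+d)}$. Then $\kappa_{\min(n,R_J)}\to\infty$, and (5.2) gives
$$\liminf_n\,n^{s/(2s+d)}\mathcal R_n\ge cT^s .$$
Since $T$ is arbitrary, the first claim follows.

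Under the tail condition, the bound $\lambda_{R_J}\le Ch^{d+2}$ gives
$$h^{-2}\sum_{r>R_J}\lambda_r\le CR_J\lambda_{R_J}^\beta\le C\kappa_{R_J}.$$
Hence $\kappa_n(h)\le C\kappa_{\min(n,R_J)}$. Let $h_*$ be the largest dyadic $h\le1$ with $h^{2s}\le\kappa_n(h)/(nh^d)$. For large $n$ we have $h_*<1$. Then (5.2) is at least $ch_*^s$ at $h_*$, and the expression in (5.1) is at most $Ch_*^s$ at $2h_*$. ∎

**Corollary 5.1.** *Assume (A1′), (A2) and (A3), and fix $s>0$. The following statements are equivalent.*

1. $\sum_r\lambda_r^{d/(d+2)}<\infty$.
2. *The NW estimator is consistent on $\mathcal P(\lambda)$ whenever $h_n\to0$ and $nh_n^d\to\infty$.*
3. *The LL estimator is consistent on $\mathcal P_{ac}(\lambda)$ whenever $h_n\to0$ and $nh_n^d\to\infty$.*
4. *The $k$NN-LL estimator is consistent on $\mathcal P_{ac}(\lambda)$ whenever $k_n\to\infty$ and $k_n/n\to0$.*
5. $\mathcal R_n=O(n^{-s/(2s+d)})$.

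*Proof.* If the series converges, then $\kappa_n$ is bounded, and statements 2–5 follow from Theorems 3.1, 4.1 and 5.1. If it diverges, the choices $nh_n^d=\kappa_n$ and $k_n=\lceil\kappa_n\rceil$ refute statements 2–4, and Theorem 5.1 refutes statement 5. ∎

## 6. Discussion

For the single-index model with $\lambda_r=r^{-a}$, the results read as follows. The middle column gives the exact lower requirement on $k_n$, or on $nh_n$, for designs with a density. The last column is for $s=2$, where the clipped LL estimator attains the rate.

| Decay | Required neighborhood size | Minimax $L^1$ rate |
|---|---|---|
| $a>3$ | $k_n\to\infty$ | $n^{-2/5}$ |
| $a=3$ | $k_n/\log n\to\infty$ | $(\log n/n)^{2/5}$ |
| $1<a<3$ | $k_n/n^{1-a/3}\to\infty$ | $n^{-2a/(4a+3)}$ |

The consistency condition in the last row also holds for $0<a\le1$. For example, the default choice $k_n=\lfloor n^{0.7}\rfloor$ in the simulations of [15] is consistent on $\mathcal P_{ac}(\lambda)$ exactly when $a>0.9$.

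The difference between the two kinds of bandwidth has a simple cause. Quasi-association places almost no restriction on dependence at very small spatial scales. A fixed bandwidth with a Lipschitz kernel does not see those scales. The $k$NN radius shrinks to them wherever the design is concentrated, and an unpenalized local slope magnifies them.

The results have four limits:

- The index directions are known.
- The loss is averaged over the design, since without smoothness $m$ is defined only almost everywhere.
- Almost complete convergence is proved only for bounded responses and decay faster than every power.
- Necessity uses (A3), and for $d\ge2$ the examples are shown to satisfy (2.1) but not the strict definition in Remark 2.2.

## 7. Conclusions

For designs with a density, quasi-association changes Stone's conditions in one way: the number of neighbors must dominate $\sum_{r\le n}\lambda_r^{d/(d+2)}$. Under (A3), convergence of this series is equivalent both to the classical consistency conditions and to the classical minimax rate. For arbitrary designs, the fixed-bandwidth kernel estimator remains universally consistent, while the $k$NN estimator does not.

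Two questions remain open. One is whether (A3) can be removed. The other is to find the exact decay needed for almost complete convergence.

## References

1. C. J. Stone, Consistent nonparametric regression, *Ann. Statist.*, **5** (1977), 595–620.
2. L. Devroye, T. J. Wagner, Distribution-free consistency results in nonparametric discrimination and regression function estimation, *Ann. Statist.*, **8** (1980), 231–239.
3. L. Devroye, A. Krzyżak, An equivalence theorem for $L_1$ convergence of the kernel regression estimate, *J. Statist. Plann. Inference*, **23** (1989), 71–82.
4. L. Györfi, M. Kohler, A. Krzyżak, H. Walk, *A distribution-free theory of nonparametric regression*, New York: Springer, 2002.
5. A. Irle, On consistency in nonparametric estimation under mixing conditions, *J. Multivariate Anal.*, **60** (1997), 123–147.
6. L. Györfi, G. Lugosi, Kernel density estimation from ergodic sample is not universally consistent, *Comput. Statist. Data Anal.*, **14** (1992), 437–442.
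7. A. B. Nobel, Limits to classification and regression estimation from ergodic processes, *Ann. Statist.*, **27** (1999), 262–273.
8. S. Hanneke, Learning whenever learning is possible: universal learning under general stochastic processes, arXiv:1706.01418, 2017.
9. A. Bulinski, C. Suquet, Normal approximation for quasi-associated random fields, *Statist. Probab. Lett.*, **54** (2001), 215–226.
10. P. Doukhan, S. Louhichi, A new weak dependence condition and applications to moment inequalities, *Stochastic Process. Appl.*, **84** (1999), 313–342.
11. E. Masry, Local polynomial fitting under association, *J. Multivariate Anal.*, **86** (2003), 330–359.
12. N. Ragache, O. Wintenberger, Convergence rates for density estimators of weakly dependent time series, arXiv:math/0603254, 2006.
13. S. Bouzebda, A. Laksaci, M. Mohammedi, Single index regression model for functional quasi-associated time series data, *REVSTAT*, **20** (2022), 605–631.
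14. N. Bellatrach, W. Bouabsa, M. K. Attouch, O. Fetitah, M-regression estimation with the k nearest neighbor's smoothing under quasi-associated data in functional statistics, *Appl. Appl. Math.*, **17** (2022), 333–365.
15. W. Bouabsa, S. M. Aljeddani, Local linear regression for functional data under quasi-associated dependence with fixed and $k$NN bandwidths, *AIMS Math.*, **11** (2026), 15581–15625.
16. F. Burba, F. Ferraty, P. Vieu, k-nearest neighbour method in functional nonparametric regression, *J. Nonparametr. Stat.*, **21** (2009), 453–469.
17. Y. Gao, Y. Hou, Z. Lin, Nearest-neighbor radii under dependent sampling, arXiv:2605.14343, 2026.
18. D. H. Matsuoka, H. S. Torrent, Strong consistency of the local linear estimator for a generalized regression function with dependent functional data, arXiv:2603.04690, 2026.
19. I. Bagai, B. L. S. Prakasa Rao, Estimation of the survival function for stationary associated processes, *Statist. Probab. Lett.*, **12** (1991), 385–391.
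20. C. M. Newman, Normal fluctuations and the FKG inequalities, *Comm. Math. Phys.*, **74** (1980), 119–128.
21. J. D. Esary, F. Proschan, D. W. Walkup, Association of random variables, with applications, *Ann. Math. Statist.*, **38** (1967), 1466–1474.
22. A. B. Tsybakov, *Introduction to nonparametric estimation*, New York: Springer, 2009.
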